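# Explosive Pegs and the Limits of Bayesian Policy Choice in Structural VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether re-optimizing a policy path remains approximately optimal when the structural VAR is unknown. We consider a stationary Gaussian SVAR of any dimension and lag order, with a known reduced form, a set-identified policy shock and an undiscounted quadratic loss. We assume a compact convex identified set, a prior density bounded above and below, and a weighted impulse response with no zero in the closed unit disk. Suppose some admissible rotation makes an interest rate peg explosive. Then any path that improves on the historical forecast by a fixed amount, at even one rotation, has Bayes regret exponential in the horizon $h$. A policymaker who recomputes the Bayes path every period follows the historical rule for at least an explicit fraction of the horizon, and has regret of order $h$ or more unless that rule is optimal in the long run. If the restrictions exclude the recursive scheme with the rate ordered first, our bound on regret per period is exact whenever the true peg is stable, and plug-in re-optimization has regret $O(\log^2h)$ at every rotation. In a one-lag example with a Gaussian posterior on two correlated coefficients, the Bayesian re-optimizer selects the action that teaches it nothing about persistence, and can make a stable economy explode.

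## 1 Introduction

A central bank that chooses an interest rate path implements its first entry and then chooses again. Kitagawa and Martinalli (2026), henceforth KM, give this practice a decision-theoretic foundation in a structural VAR. They derive Bayes and robust Bayes paths and make the case for using them in place of the plug-in path. In their contemporaneous regime, they prove that re-optimizing the path each period solves the dynamic program when the parameters are known. For unknown parameters, they show in two periods that the dynamic program has an experimentation motive which the re-optimizer lacks. They leave open how much this matters.

One would hope for an approximate version of the known-parameter result. KM point out that enforcing a path makes the data informative about the rotation. A Bayesian re-optimizer should therefore learn the model, and its regret per period should vanish.

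We show that this extension is false and compute the shortfall. The obstacle is an *explosive peg*: a rotation under which the economy, although stationary under the historical rule, diverges when the rate follows a preset path. Sections 3 and 4 take the reduced form as known and maintain Assumption 2.1 on the identified set, the prior and the loss.

Our first result is a lower bound for every one-shot path (Proposition 3.1). If the identified set contains an explosive peg, no path with subexponential Bayes regret gains more than an exponentially small amount over the historical forecast, at any rotation. This covers the Bayes and robust Bayes regret paths, however small the identified set is.

Our main result concerns the re-optimizer (Proposition 4.1). Index rotations by the impact multiplier $D$. Let $g(D)$ be the exponential growth rate of squared deviations under a peg, and let $K(D)$ be the Kullback–Leibler rate at which the data reject $D$ under the historical rule. The re-optimizer follows that rule for at least the fraction
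$$
s^*=\sup_{D\text{ explosive}}\frac{g(D)}{g(D)+K(D)}
$$
of the horizon. If the true peg is stable and the recursive scheme is excluded (Assumption 2.2), it then switches to the oracle rule. Its regret per period converges to $s^*$ times that of the historical rule. In a simple example with a stable true peg, $s^*>0.999$.

The lack of experimentation does not explain this loss. Under the same two assumptions the plug-in re-optimizer, which never experiments, has regret $O(\log^2h)$ (Proposition 4.2). The one-shot ranking of the Bayes and plug-in rules is thus reversed in sequential use, even in terms of Bayes risk.

Finally, we consider sampling uncertainty in a one-lag equation with a correlated Gaussian posterior (Propositions 5.1 and 5.2). As the horizon grows, the Bayes action tends to a limit that involves neither the posterior mean nor the weights in the loss. Re-optimization reproduces this limit period after period, even when it is destabilizing.

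Our paper relates to three strands of literature. The first is one-shot control under parameter uncertainty, following Brainard (1967). The closest result is that of Montiel Olea, Plagborg-Møller and Wolf (2026), who show that doing nothing is minimax with several targets, and minimax-regret with several targets and instruments. Their parameter space includes useless instruments, and their Bayes rule does act on the data. Our bound applies to Bayes rules, and to sets on which the instrument is effective and its sign is known.

The second is passive learning. The re-optimizer is the open-loop feedback controller of Dreyfus (1964). It does no worse than the one-shot plan (Bertsekas, 1995), and Ku and Athans (1973) study it by simulation. Known failures of passive rules come from a lack of information. Examples are the turn-off of cautious control (Åström and Wittenmark, 1971), incomplete learning (Lai and Robbins, 1982; Kaji, Kandori and Yamamoto, 2026), and the linear gap between certainty equivalence and probing found by Maynard-Zhang et al. (2026). In Proposition 4.1, regret is linear even when the posterior concentrates on the truth. We know of no earlier exact regret rate for this controller. Proposition 4.2 is a benchmark of the kind obtained by Cassel, Cohen and Koren (2020), with the information in the shock variance replacing their nondegeneracy condition.

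The third concerns preset paths in unstable systems. The instability of pegs is the theme of Friedman (1968) and Howitt (1992). Steering a family of systems with one input is linked to polynomial approximation in ensemble control (Helmke and Schönlein, 2014), and Guth, Kunisch and Rodrigues (2023) note the difficulty of stabilizing nearby unstable systems together. Our key lemma quantifies this difficulty with a variant of the two-constants theorem of potential theory (Ransford, 1995).

Section 2 sets up the model. Sections 3 and 4 treat one-shot and sequential choice, and Section 5 treats sampling uncertainty. Appendix A contains the proofs.

## 2 The SVAR framework

### 2.1 The model and the identified set

Let $y_t=(i_t,x_t')'\in\mathbb R^n$ be a Gaussian VAR($p$) in deviations from its mean, where $i_t$ is the policy rate. The state is $\chi_t=(y_t',\dots,y_{t-p+1}')'$. The lag polynomial $\Pi(z)$ and the innovation covariance $\Sigma\succ0$ are known. The companion matrix $F$ has spectral radius below one. Its first row $f'$ is the *historical rule*, and
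$$\delta_t=i_t-f'\chi_{t-1}$$
is the deviation from that rule.

The policymaker chooses $i_t$ at date $t-1$ and enforces it through the policy shock. Let $D\in\mathbb R^{n-1}$ be the impact effect on $x_t$ of a policy shock that raises $i_t$ by one unit. KM (Section 6) show that the enforced dynamics are
$$
\chi_t=F\chi_{t-1}+b_D\delta_t+w_t,\qquad b_D=(1,D',0')',\qquad w_t=(0,\xi_t',0')', \tag{1}
$$
where the $\xi_t$ are i.i.d. $N(0,V(D))$ and
$$
V(D)=\Sigma_{xx}-\Sigma_{ii}\varrho\varrho'+\Sigma_{ii}(D-\varrho)(D-\varrho)',\qquad \varrho=\Sigma_{xi}/\Sigma_{ii}.
$$
The rotation matters only through $D$. We write $\mathcal D$ for its identified set and $\pi_0$ for the prior.

The loss is $\sum_{t=1}^h y_t'Wy_t=\sum_{t=1}^h|S\chi_t|^2$, with $W\succeq0$ and $S=(W^{1/2},0)$. The responses of the rate and of the weighted variables to the policy shock have generating functions
$$
\psi_D(z)=e_1'\Pi(z)^{-1}(1,D')',\qquad \Theta_D(z)=W^{1/2}\Pi(z)^{-1}(1,D')'.
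$$

**Assumption 2.1.** (a) $\mathcal D$ is compact and convex with nonempty interior, and $\pi_0$ has a density bounded above and away from zero on $\mathcal D$. (b) $\Theta_D(z)\ne0$ for all $D\in\mathcal D$ and $|z|\le1$.

**Assumption 2.2.** $\varrho\notin\mathcal D$.

Sign restrictions on a contractionary policy shock are linear inequalities in $D$, and KM's relevance restriction confines $D$ to an ellipsoid. Together they give a compact convex set. Assumption 2.1(b) holds for every $W\succ0$. For singular $W$, it excludes delayed transmission and instrument instability. Assumption 2.2 says that ordering the rate first violates the restrictions, as it does when that ordering produces a price puzzle. We use it only where stated.

### 2.2 Explosive pegs

Under a preset path, (1) reads $\chi_t=A_D\chi_{t-1}+b_Di_t+w_t$ with $A_D=F-b_Df'$. Let $\lambda(D)$ be the spectral radius of $A_D$, and put $g(D)=2\log\max\{\lambda(D),1\}$.

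**Definition 2.1 (Explosive peg).** The multiplier $D$ is *explosive* if $\lambda(D)>1$ and *stable* if $\lambda(D)<1$.

Since $\psi_D(z)=1+zf'(I-zF)^{-1}b_D$, the matrix determinant lemma gives
$$
\det(I-zA_D)=\det(I-zF)\,\psi_D(z). \tag{2}
$$
So $D$ is explosive exactly when $\psi_D$ has a zero in the open unit disk. As $\psi_D(0)=1$, a sufficient condition is $\psi_D(1)<0$, meaning that the cumulated response of the rate to its own shock is negative.

Below, $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on the horizon.

## 3 One-shot policy choice at long horizons

Write a path as $i_t=f'F^{t-1}\chi_0+a_t$, so that $a=0$ is the historical forecast. Let $L(a,D)$ be its expected loss over $h$ periods, and let $Re(a,D)=L(a,D)-\min_{a'}L(a',D)$. The Bayes path minimizes $\int Re(a,D)\,d\pi_0$. With a known reduced form, KM's robust Bayes regret path minimizes $\max_DRe(a,D)$.

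**Proposition 3.1 (The gain over the historical forecast).** *Suppose Assumption 2.1 holds.*

*(i) If some $D\in\mathcal D$ is explosive, there are $c,C>0$ such that, for all $h$, $\chi_0$ and $a\in\mathbb R^h$,*
$$
\max_{D\in\mathcal D}\{L(0,D)-L(a,D)\}\le Ce^{-ch}\Big(|\chi_0|^2+\int Re(a,D)\,d\pi_0\Big). \tag{3}
$$
*The right-hand side also bounds $a_t^2$ for every $t\le ch$. For the Bayes and robust Bayes regret paths it is at most $Ce^{-ch}|\chi_0|^2$.*

*(ii) If every $D\in\mathcal D$ is stable and $\int\sum_{t\ge1}(SF^t\chi_0)'SA_D^{t-1}b_D\,d\pi_0\ne0$, the prior expected gain of the Bayes path over $a=0$ stays bounded away from zero as $h\to\infty$.*

Under the historical forecast, the expected outcome is the same at every rotation. A deviation $a$ excites the explosive mode of $D$ unless the polynomial $\sum_ta_tz^{t-1}$ nearly vanishes at the zero of $\psi_D$. That zero moves with $D$. The polynomial must therefore be small on a continuum of points, which forces its early coefficients to be small.

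Part (i) supports KM's one-shot case against the plug-in. A plug-in path that gains a fixed amount at its own point estimate has exponentially large Bayes regret.

## 4 Sequential policymaking

### 4.1 The regret of a strategy

Fix $\chi_0$ and the true multiplier $D^*\in\mathcal D$. A strategy chooses $\delta_{t+1}$ from the history up to date $t$. For a known $D$, the optimal strategy comes from the Riccati recursion with $P_0=0$ and
$$
M_m=S'S+P_{m-1},\quad \sigma_m=b_D'M_mb_D,\quad k_m=-F'M_mb_D/\sigma_m,\quad P_m=F'M_mF-\sigma_mk_mk_m'.
$$
With $m$ periods left, the oracle sets $\delta=k_m'\chi$. The sequence $P_m$ is nondecreasing, and it is bounded because $\delta=0$ is feasible. Also $\sigma_m\ge|\Theta_D(0)|^2>0$. Hence $(\sigma_m,k_m)$ has a limit $(\sigma,k)$.

Evaluate these objects at $D^*$ and define
$$
R_h=\sum_{t=1}^h\sigma_{h-t+1}\big(\delta_t-k_{h-t+1}'\chi_{t-1}\big)^2 .
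$$
Completing the square in each period and summing gives
$$
\sum_{t=1}^h|S\chi_t|^2=\chi_0'P_h\chi_0+\sum_{t=1}^hw_t'M_{h-t+1}w_t+2\sum_{t=1}^h(\chi_t-w_t)'M_{h-t+1}w_t+R_h. \tag{4}
$$
For a square-integrable strategy, $\mathbb ER_h$ is therefore its expected loss minus that of the oracle. We call $R_h$ the regret.

The historical rule, $\delta\equiv0$, has long-run regret per period
$$\Delta(D^*)=\sigma\,k'\Gamma k,\qquad \Gamma=\sum_{j\ge0}F^j\operatorname{Var}(w_t)(F')^j .$$
This is positive unless the historical rule already attains the oracle's long-run average loss.

### 4.2 The Bayesian re-optimizer

At date $t$, the *Bayesian re-optimizer* forms the posterior $\pi_t$ from the likelihood of (1). It computes the one-shot Bayes path for the remaining $h-t$ periods and implements the first entry. This is the policymaker of KM's Section 6.2, at a general horizon.

Let $K(D)$ be the Kullback–Leibler divergence
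$$
K(D)=\tfrac12\Big[\operatorname{tr}\big(V(D)^{-1}V(D^*)\big)-(n-1)+\log\frac{\det V(D)}{\det V(D^*)}\Big],
$$
and set
$$
s^*=s^*(D^*)=\sup_{D\in\mathcal D:\ \lambda(D)>1}\ \frac{g(D)}{g(D)+K(D)},\qquad \sup\emptyset=0. \tag{5}
$$
Thus $s^*>0$ exactly when $\mathcal D$ contains an explosive point, and $s^*=1$ if $D^*$ is explosive.

**Proposition 4.1 (Regret of Bayesian re-optimization).** *Suppose Assumption 2.1 holds, and let $h\to\infty$.*

*(i) For every $s\in(0,s^*)$ there is $c>0$ such that $\max_{t\le sh}|\delta_t|\le e^{-ch}$ with probability tending to one. Moreover,*
$$\liminf_{h\to\infty}\ \mathbb ER_h/h\ \ge\ s^*\Delta(D^*).$$

*(ii) Suppose also that Assumption 2.2 holds and that $D^*$ is stable. Then $s^*<1$. For every $s\in(s^*,1)$, $|\delta_{t+1}-k_{h-t}'\chi_t|\le o_p(1)|\chi_t|$ uniformly over $sh\le t<h$. Moreover,*
$$R_h/h\ \to\ s^*\Delta(D^*)\quad\text{in probability}.$$

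**Outline of the proof.** While the historical rule is followed, the posterior density at $D$ is about $e^{-tK(D)}$. The one-shot problem treats a deviation as if it could never be corrected, which multiplies its cost at $D$ by about $e^{(h-t)g(D)}$. Before date $s^*h$, the product is exponentially large on a ball of explosive points, and the argument behind Proposition 3.1 applies. After that date it is exponentially small away from $D^*$, so the plan is close to the oracle's. The transition costs little, because large deviations are informative and bring it to an end.

**Remark 4.1 (Learning does not fail).** Under Assumption 2.2, at any date $t\ge\epsilon h$ the posterior mass outside a fixed neighborhood of $D^*$ is exponentially small in $h$, with probability tending to one. This follows from (A.4) and (A.5). The re-optimizer is held back by rotations that it has already rejected.

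**Remark 4.2 (An example).** Let $i_t=1.5x_{t-1}+u_{it}$ and $x_t=0.9x_{t-1}+u_{xt}$, with $\Sigma=I$, period loss $x_t^2$ and $\mathcal D=[-1,-0.02]$. A tightening lowers $x$ at every admissible rotation. Both assumptions hold under a uniform prior, since $\Theta_D(z)=(0,\,D/(1-0.9z))'$ and $\varrho=0$. Here $\lambda(D)=0.9-1.5D$ and $V(D)=1+D^2$.

The value $D^*=-0.05$ is stable. At $D=-0.1$ we have $g>0.097$ and $K<1.4\times10^{-5}$, so $s^*>0.999$. The oracle loses $V(D^*)$ per period and the historical rule loses $V(D^*)/0.19$. At long horizons the re-optimizer's expected loss exceeds five times the oracle's.

### 4.3 The plug-in benchmark and the value of experimentation

The *plug-in re-optimizer* takes a measurable maximizer $\hat D_t$ over $\mathcal D$ of the likelihood of the first $t$ enforced observations. It sets $\delta_{t+1}=k_{h-t}(\hat D_t)'\chi_t$, the first entry of the plug-in path.

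**Proposition 4.2 (Regret of plug-in re-optimization).** *Under Assumptions 2.1 and 2.2, the plug-in re-optimizer satisfies $\sup_{D^*\in\mathcal D}\mathbb ER_h\le C\log^2h$ for all $h\ge3$.*

The Bayesian dynamic program minimizes $\int\mathbb ER_h\,d\pi_0$ over all strategies. Proposition 4.2, together with Proposition 4.1(i) and Fatou's lemma, gives the following comparison.

**Corollary 4.1.** *Under Assumptions 2.1 and 2.2, the Bayes regrets of the dynamic program and of the plug-in re-optimizer are $O(\log^2h)$. That of the Bayesian re-optimizer is at least $\big(\int s^*\Delta\,d\pi_0-o(1)\big)h$.*

Optimal experimentation thus improves on a rule that never experiments by at most $O(\log^2h)$. When the integral is positive, this is a vanishing share of the gap between the Bayesian re-optimizer and the dynamic program.

## 5 Sampling uncertainty: an example

We now remove set identification and let the coefficients be estimated. Consider the scalar equation
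$$
x_t=\lambda x_{t-1}+Di_t+\xi_t,\qquad \xi_t\overset{iid}{\sim} N(0,1), \tag{6}
$$
with loss $\sum_{t=1}^h(x_t^2+\rho i_t^2)$ and $\rho\ge0$. It is the target equation of a recursive bivariate SVAR(1) from which the lagged rate is excluded. The date-zero posterior of $(\lambda,D)$ is Gaussian, with covariance $\Omega\succ0$ and $\Omega_{12}\ne0$. Define
$$\kappa=-\Omega_{11}/\Omega_{12},\qquad \bar r^2=\mathbb E_0(\lambda+\kappa D)^2 .$$

**Proposition 5.1 (The long-horizon Bayes action).** *In model (6) with this posterior, for every $h$ the first entry of the Bayes path satisfies*
$$
(i_1-\kappa x_0)^2\le\frac{\kappa^2x_0^2\,(\bar r^2+\rho\kappa^2)}{h!\;\Omega_{11}^h}\sum_{j=0}^{h-1}\bar r^{2j}.
$$
*In particular, $i_1\to\kappa x_0$ as $h\to\infty$.*

The limit involves neither $\rho$ nor the posterior mean. It is the only action that makes $x_1$ independent of $\lambda$ under the posterior. This is why it perpetuates itself.

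**Proposition 5.2 (Re-optimization freezes beliefs about persistence).** *In the same setting, fix any true value $(\lambda^*,D^*)$ and any $s\in(0,1)$. Under Bayesian re-optimization, as $h\to\infty$,*
$$
\max_{1\le t\le sh}\Big\{|i_t-\kappa x_{t-1}|+|\mathbb E_t\lambda-\mathbb E_0\lambda|+|\operatorname{Var}_t\lambda-\Omega_{11}|\Big\}\to0\quad\text{in probability}.
$$
*If $r^*=\lambda^*+\kappa D^*$ satisfies $|r^*|>1$, then for every $\epsilon>0$ the loss exceeds $|r^*|^{(2-\epsilon)h}$ with probability tending to one.*

**Remark 5.1 (Reverse regression).** With a flat prior and a historical sample,
$$\kappa=\frac{\sum i_t^2}{\sum i_tx_{t-1}}=\frac{\hat f}{R^2},$$
where $\hat f$ and $R^2$ are the slope and the uncentered fit of the regression of $i_t$ on $x_{t-1}$. Take $\lambda^*=0.9$, $D^*=-0.5$, $\hat f=0.5$ and $R^2=0.1$. The root of the economy is $0.9$ under a peg and $0.65$ under the estimated historical rule. Under Bayesian re-optimization it is $-1.6$. These two propositions use the Gaussian tails, and the factorial takes effect once $h$ is of order $1/\Omega_{11}$.

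## 6 Conclusion

The equivalence between re-optimization and dynamic programming does not extend to Bayesian decisions, even up to sublinear regret. Under Assumptions 2.1 and 2.2, at a stable true rotation, the re-optimizer's regret per period vanishes in probability exactly when the identified set has no explosive peg or the historical rule is optimal in the long run. The first condition can be checked from the zeros of the rate's own impulse response.

Our results concern long horizons and an undiscounted loss. They do not measure the effect in KM's eight-quarter application. We also take the enforced dynamics as given, leaving aside the Lucas critique. The case of a general SVAR with an unknown reduced form remains open.

## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

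Åström, K. J. and B. Wittenmark (1971). Problems of identification and control. *Journal of Mathematical Analysis and Applications* 34.

Bertsekas, D. P. (1995). *Dynamic Programming and Optimal Control*, Vol. 1. Athena Scientific.

Brainard, W. C. (1967). Uncertainty and the effectiveness of policy. *American Economic Review* 57.

Cassel, A., A. Cohen and T. Koren (2020). Logarithmic regret for learning linear quadratic regulators efficiently. arXiv:2002.08095.

Dreyfus, S. E. (1964). Some types of optimal control of stochastic systems. *SIAM Journal on Control* 2.

Friedman, M. (1968). The role of monetary policy. *American Economic Review* 58.

Guth, P. A., K. Kunisch and S. S. Rodrigues (2023). Ensemble feedback stabilization of linear systems. arXiv:2306.01079.

Helmke, U. and M. Schönlein (2014). Uniform ensemble controllability for one-parameter families of time-invariant linear systems. *Systems & Control Letters* 71.

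Howitt, P. (1992). Interest rate control and nonconvergence to rational expectations. *Journal of Political Economy* 100.

Kaji, T., M. Kandori and Y. Yamamoto (2026). Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026.

Kitagawa, T. and S. Martinalli (2026). Evidence-based policy choice in macroeconomics. arXiv:2610.27405.

Ku, R. and M. Athans (1973). On the adaptive control of linear systems using the open-loop-feedback-optimal approach. *IEEE Transactions on Automatic Control* 18.

Lai, T. L. and H. Robbins (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.

Maynard-Zhang, L., S. Choi, Y. Sattar, Y. Jedra, S. Dean and M. Fazel (2026). Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412.

Montiel Olea, J. L., M. Plagborg-Møller and C. K. Wolf (2026). Optimal policy with noisy sufficient statistics. arXiv:2610.40582.

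Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

## A Proofs and additional lemmas

### A.1 Lemmas and proofs for Section 3

Consider the one-shot problem with $m$ periods and initial state $\chi$. Identify $a\in\mathbb R^m$ with the polynomial $a(z)=\sum_ta_tz^{t-1}$. Under the path $a$, the mean state is $F^t\chi+\zeta_t$, where $\zeta_0=0$ and
$$
\zeta_t=A_D\zeta_{t-1}+b_Da_t=F\zeta_{t-1}+b_D\bar\delta_t,\qquad \bar\delta_t=a_t-f'\zeta_{t-1}.
$$
The map $a\mapsto\bar\delta$ is a bijection with $\bar\delta_1=a_1$, and $a(z)=\psi_D(z)\bar\delta(z)$ modulo $z^m$.

Put $B\chi=(SF^t\chi)_{t\le m}$ and $G_Da=(S\zeta_t)_{t\le m}$. Then $\|B\|\le C$. Also $G_Da=T_D\bar\delta$, where $T_D$ is the lower block-triangular Toeplitz matrix of $\Theta_D$. Up to a term that does not involve $a$,
$$L(a,D)=|B\chi+G_Da|^2 .$$

**Lemma A.1 (Bounds on the multipliers).** *Under Assumption 2.1, uniformly in $m$ and $D\in\mathcal D$:*

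*(i) $c|\bar\delta|\le|T_D\bar\delta|\le C|\bar\delta|$, and $|G_Da|\ge c|a|$.*

*(ii) $\|G_D\|\le Cm^{np}e^{mg(D)/2}$.*

*(iii) If $D^*$ is stable, $G_D$ is bounded and Lipschitz in $D$ on a neighborhood of $D^*$.*

*(iv) $M_m$, $\sigma_m$ and $k_m$ are bounded, and $k_m$ is Lipschitz in $D$.*

*Proof.* (i) The coefficients of $\Theta_D$ and $\psi_D$ decay geometrically and are affine in $D$. This gives $\|T_D\|\le C$, $\|T_D-T_{\tilde D}\|\le C|D-\tilde D|$ and $|a|\le C|\bar\delta|$.

The entries of $\det(I-zF)\Theta_D(z)$ are polynomials whose greatest common divisor has no zero in the closed disk. Bézout's identity then yields a row vector $\Xi(z)$, analytic on a neighborhood of that disk, with $\Xi\Theta_D=1$. Its Toeplitz matrix is a left inverse of $T_D$ with norm bounded in $m$. The infimum over $m$ of the least singular value of $T_D$ is thus positive. It is also Lipschitz in $D$, hence bounded away from zero on $\mathcal D$.

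(ii) In Schur form, $A_D$ is a diagonal matrix plus a bounded strictly triangular one. In the expansion of a power, every product with at least $np$ strictly triangular factors vanishes. Hence $\|A_D^j\|\le C(j+1)^{np-1}e^{jg(D)/2}$. Now sum over $j<m$.

(iii) The matrix $A_{D^*}$ is a strict contraction in some norm, and so is $A_D$ for nearby $D$. The powers $A_D^j$ and their derivatives in $D$ then decay geometrically, uniformly on the neighborhood.

(iv) We have $\chi'P_m\chi=\min_{\bar\delta}|B\chi+T_D\bar\delta|^2\le C|\chi|^2$. The number $k_m'\chi$ is the first entry of $-(T_D'T_D)^{-1}T_D'B\chi$. Apply (i). ∎

For a probability $\pi$ on $\mathcal D$, let $\|a\|_\pi^2=\int|G_Da|^2d\pi$. The Bayes path is
$$
a^\pi=-\Big(\int G_D'G_D\,d\pi\Big)^{-1}\Big(\int G_D'\,d\pi\Big)B\chi. \tag{A.1}
$$
It satisfies $\|a^\pi\|_\pi^2=-\int\langle B\chi,G_Da^\pi\rangle\,d\pi$. The Cauchy–Schwarz inequality and Lemma A.1(i) give
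$$
c|a^\pi|\le\|a^\pi\|_\pi\le C|\chi|. \tag{A.2}
$$

**Lemma A.2 (Explosive pegs pin down the early entries).** *Suppose Assumption 2.1 holds, and let $U\subset\mathcal D$ be a ball on which $\lambda(D)\ge\underline\lambda>1$. There are $\alpha\in(0,1)$ and $C$ such that, for all $m$, all $a\in\mathbb R^m$ and all $\pi$ with density at least $\varepsilon>0$ on $U$,*
$$
\max_{|z|\le1/2}|a(z)|\le C\sqrt m\,\big(\varepsilon\underline\lambda^{2m}\big)^{-\alpha/2}\|a\|_\pi .
$$

*Proof.* By (2), for each $D\in U$ the function $\psi_D$ has a zero $z_D$ with $|z_D|\le r:=1/\underline\lambda$. Take the zero of least modulus, breaking ties by argument. Let $\nu$ be the law of $z_D$ when $D$ is uniform on $U$.

*Step 1: $a$ is small at the zeros.* Let $\gamma_j$ be the Taylor coefficients of $\psi_D\bar\delta$. By Lemma A.1(i), $\sum\gamma_j^2\le C|\bar\delta|^2\le C|G_Da|^2$. As $\psi_D(z_D)=0$, we have $a(z_D)=-\sum_{j\ge m}\gamma_jz_D^j$. So $|a(z_D)|\le Cr^m|G_Da|$, and
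$$
\int|a|^2d\nu\le C\big(\varepsilon\underline\lambda^{2m}\big)^{-1}\|a\|_\pi^2. \tag{A.3}
$$

*Step 2: the zeros are spread out.* We claim that $\nu\{z:|z-\omega|\le\eta\}\le C\eta$ for all $|\omega|\le1$ and $\eta>0$. The functions $\psi_D$ are uniformly Lipschitz on the closed disk, so $|z_D-\omega|\le\eta$ implies $|\psi_D(\omega)|\le C\eta$.

The map $D\mapsto\psi_D(\omega)$ is affine. Its coefficient vector is the first row of $\Pi(\omega)^{-1}$, whose norm is bounded away from zero on the closed disk. Its real or its imaginary part is therefore $\ell_0+\ell'D$ with $|(\ell_0,\ell)|\ge c_0>0$. Since $U$ is bounded, there is $c_1>0$ such that $|\ell|<c_1$ implies $|\ell_0+\ell'D|\ge c_0/2$ on $U$. In that case the event is empty unless $\eta\ge c$, when the claim is trivial. If $|\ell|\ge c_1$, the event lies in a slab of width $C\eta$. This proves the claim, and hence
$$\sup_{|\omega|\le1}\int\log\frac2{|z-\omega|}\,d\nu(z)<\infty .$$

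*Step 3: comparison of Green functions.* For $|z|,|\omega|<1$, let
$$
\mathcal G(z,\omega)=\log\Big|\frac{1-\bar\omega z}{z-\omega}\Big|=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|\omega|^2)}{|z-\omega|^2}\Big).
$$
Then $\int\mathcal G(\cdot,\omega)\,d\nu\le C(1-|\omega|^2)$. For $|\omega|\le(1+r)/2$ this follows from Step 2, and otherwise from $\log(1+x)\le x$. For $|z|\le1/2$, the second expression gives $\mathcal G(z,\omega)\ge c(1-|\omega|^2)$. Thus
$$\mathcal G(z,\omega)\ge c\int\mathcal G(\cdot,\omega)\,d\nu\qquad\text{for }|z|\le1/2 .$$

*Step 4: conclusion.* Assume $a\ne0$ and put $q(z)=a(z)/(\sqrt m|a|)$, so that $|q|\le1$ on the closed disk. Divide $q$ by the Blaschke product of its zeros $\omega_j$ in the open disk. This gives
$$-\log|q|=\sum_j\mathcal G(\cdot,\omega_j)+v,$$
where $v$ is harmonic, and nonnegative by the maximum principle. Harnack's inequality gives $v(z)\ge c\int v\,d\nu$ for $|z|\le1/2$. By Step 3 and Jensen's inequality, there is $\alpha\in(0,1)$ such that
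$$
-\log|q(z)|\ge-\alpha\int\log|q|\,d\nu\ge-\frac\alpha2\log\int|q|^2d\nu,\qquad|z|\le1/2 .
$$
That is, $|a(z)|\le(\sqrt m|a|)^{1-\alpha}(\int|a(\cdot)|^2d\nu)^{\alpha/2}$. Now use (A.3) and $|a|\le C\|a\|_\pi$. ∎

**Proof of Proposition 3.1.** (i) The spectral radius is continuous and $\mathcal D$ is the closure of its interior, so a ball $U$ as in Lemma A.2 exists. Put $\Upsilon^2=|\chi_0|^2+\int Re(a,D)\,d\pi_0$. Since $|B\chi_0+G_Da|^2\le Re(a,D)+|B\chi_0|^2$, we have $\|a\|_{\pi_0}\le C\Upsilon$.

Lemma A.2 and Cauchy's estimate give $|a_t|\le C2^te^{-2c_1h}\Upsilon$ for some $c_1>0$. The recursion for $\zeta_t$ then gives $|\zeta_t|\le C^te^{-2c_1h}\Upsilon$ for every $D$. For a small enough $c_2\in(0,1)$, both bounds are at most $Ce^{-c_1h}\Upsilon$ when $t\le c_2h$. Therefore
$$
L(0,D)-L(a,D)\le2\sum_{t\le c_2h}|SF^t\chi_0||S\zeta_t|+\sum_{t>c_2h}|SF^t\chi_0|^2\le Ce^{-ch}\Upsilon^2 .
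$$
For the Bayes and robust Bayes regret paths, $\int Re(a,D)\,d\pi_0\le\max_DRe(0,D)\le C|\chi_0|^2$.

(ii) By compactness, $A_D^j$ decays geometrically, uniformly on $\mathcal D$. The best multiple of $e_1$ has prior expected gain
$$\frac{\big(\int\langle B\chi_0,G_De_1\rangle\,d\pi_0\big)^2}{\|e_1\|_{\pi_0}^2}.$$
The numerator has a positive limit by hypothesis, and the denominator is bounded. ∎

### A.2 Lemmas and proofs for Section 4

Constants may now depend on $\chi_0$. Define
$$
N_t=\sum_{j=1}^t\delta_j^2,\quad Y_t=\sum_{j=0}^t|\chi_j|^2,\quad Z_t=\sum_{j=1}^t\delta_j\xi_j,\quad Q_t=\sum_{j=1}^t\big(\xi_j\xi_j'-V(D^*)\big).
$$

We use the scalar case of Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). If $\beta_j$ is predictable and $\epsilon_j$ is conditionally $N(0,v)$, then with probability at least $1-e^{-u}$, for all $t$,
$$
\Big(\sum_{j\le t}\beta_j\epsilon_j\Big)^2\le v\Big(1+\sum_{j\le t}\beta_j^2\Big)\Big(2u+\log\Big(1+\sum_{j\le t}\beta_j^2\Big)\Big).
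$$

**Lemma A.3 (Concentration).** *Suppose Assumption 2.1 holds. For any strategy, $D^*\in\mathcal D$, $h\ge3$ and $u\ge\log h$, the following hold for all $t\le h$ with probability at least $1-Ce^{-u}$:*

*(a) $|\xi_t|^2\le Cu$ and $\|Q_t\|\le C(\sqrt{tu}+u)$.*

*(b) $|Z_t|^2\le C(1+N_t)(u+\log(1+N_t))$.*

*(c) $|\chi_t|^2\le C(u+N_t)$ and $Y_t\le C(u+t+N_t)$.*

*(d) $Y_h\le C(u+h+R_h)$.*

*The constants do not depend on the strategy, $D^*$ or $u$.*

*Proof.* Part (a) follows from Gaussian tails, Bernstein's inequality for subexponential variables, and a union bound over $t\le h\le e^u$. Part (b) is the bound above, applied to each coordinate. Part (c) follows from (1) and the stability of $F$, since (a) gives $\sum_{j\le t}|\xi_j|^2\le C(t+u)$.

For (d), note that $(S\chi_t)_{t\le h}$ equals $B\chi_0+T_{D^*}\delta$ plus a bounded linear filter of $\xi$. Lemma A.1(i) then bounds $N_h$, and (c) gives $Y_h\le C(u+h+\sum_t|S\chi_t|^2)$.

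In (4), the first two terms are at most $C(u+h)$. The third is a martingale whose squared coefficients sum to at most $C(Y_h+u+h)$. By the bound above, it is at most $\eta(Y_h+u+h)+C_\eta u$ for any $\eta>0$. Take $\eta$ small and move the term in $Y_h$ to the left. ∎

Write $e=D-D^*$. The log-likelihood ratio of $D$ against $D^*$ after $t$ periods is
$$
\Lambda_t(D)=-tK(D)-\tfrac12N_t\,e'V(D)^{-1}e+e'V(D)^{-1}Z_t-\tfrac12\operatorname{tr}\big[(V(D)^{-1}-V(D^*)^{-1})Q_t\big].
$$
The last two terms are at most $C|e|(|Z_t|+\|Q_t\|)$ in absolute value. Let $\mathcal E_h$ be the event of Lemma A.3 with $u=\log h$. On $\mathcal E_h$ these terms are at most $C(h+N_t)^{2/3}$.

By convexity, the set $\{|e|\le(h+N_t)^{-1}\}$ has prior mass at least $c(h+N_t)^{1-n}$. On it the first two terms of $\Lambda_t$ are bounded, and elsewhere they are nonpositive. Hence $|\log\int e^{\Lambda_t}d\pi_0|\le C(h+N_t)^{2/3}$. So on $\mathcal E_h$ the posterior density satisfies, for all $D\in\mathcal D$ and $t\le h$,
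$$
\Big|\log\pi_t(D)+tK(D)+\tfrac12N_t\,e'V(D)^{-1}e\Big|\le C(h+N_t)^{2/3}. \tag{A.4}
$$

Next, $V(D)-V(D^*)=\Sigma_{ii}(ed'+de')$ with $d=(D+D^*)/2-\varrho$. Under Assumption 2.2, convexity gives $|d|\ge c$, so $\|V(D)-V(D^*)\|\ge c|e|$. On a compact set of positive definite covariances, the Gaussian divergence is at least a constant times their squared distance. Hence, uniformly in $D^*$,
$$
K(D)\ge c|D-D^*|^2. \tag{A.5}
$$

**Proof of Proposition 4.1.** We work on $\mathcal E_h$, whose probability tends to one, and take $h$ large.

(i) By (5) and continuity, there are a ball $U\subset\mathcal D$ and numbers $\underline\lambda>1$ and $\bar K$ such that $\lambda\ge\underline\lambda$ and $K\le\bar K$ on $U$, and
$$\beta:=2(1-s)\log\underline\lambda-s\bar K>0 .$$
Suppose $t\le sh$ and $N_t\le1$. By (A.4),
$$\underline\lambda^{2(h-t)}\inf_U\pi_t\ge\exp(\beta h-Ch^{2/3}),$$
and $|\chi_t|^2\le C\log h$ by Lemma A.3(c). The action $\delta_{t+1}$ is the value at $z=0$ of the polynomial $a^{\pi_t}$. Lemma A.2 and (A.2) give $|\delta_{t+1}|\le e^{-\alpha\beta h/4}$. Since $N_0=0$ and $he^{-\alpha\beta h/2}\le1$, induction extends this bound to all $t\le sh$.

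Up to date $sh$, the state is therefore exponentially close to the stable process $\chi_t^0=F\chi_{t-1}^0+w_t$. Over these dates $(\sigma_{h-t+1},k_{h-t+1})\to(\sigma,k)$ uniformly. By the law of large numbers, the first $\lfloor sh\rfloor$ terms of $R_h$ sum to $(s\Delta(D^*)+o_p(1))h$. The other terms are nonnegative. Apply Fatou's lemma and let $s\uparrow s^*$.

(ii) Choose $\eta_0>0$ so that every $D$ with $|e|\le\eta_0$ is stable and covered by Lemma A.1(iii). By (A.5), $K$ is bounded away from zero on the explosive set, so $s^*<1$.

Fix $\epsilon\in(0,1-s^*)$ and put $t_0=\lfloor\max\{s^*-\epsilon,0\}h\rfloor$. For a constant $C_1\ge1$ chosen below, let
$$
\tau=\min\{t\ge t_0:\ N_t\ge C_1\epsilon h\ \text{ or }\ t\ge(s^*+\epsilon)h\}.
$$

*Step 1: distant rotations are negligible from $\tau$ on.* Fix $\eta\in(0,\eta_0)$. By (A.4) and Lemma A.1(ii) with $m=h-t$, there is $c_2>0$ such that
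$$
(1+\|G_D\|^2)\,\pi_t(D)\le Ch^{2np}\exp\big\{E_t(D)+C(h+N_t)^{2/3}\big\},
$$
where $E_t(D)=(h-t)g(D)-tK(D)-c_2N_t|e|^2$. We claim that
$$E_t(D)\le-c_{\eta,\epsilon}(h+N_t)\qquad\text{for }t\ge\tau,\ |e|>\eta .$$

If $g(D)=0$, then $E_t\le-c\eta^2(t+N_t)$ by (A.5). The claim follows because $t+N_t\ge\epsilon h$.

If $g(D)>0$, then $|e|>\eta_0$, and (5) gives $g\le s^*(g+K)$. Hence
$$E_t\le(s^*h-t)(g+K)-c_2\eta_0^2N_t .$$
For $t\ge(s^*+\epsilon)h$, the claim follows from $K\ge c\eta_0^2$. For the other dates $t\ge\tau$, we have $N_t\ge C_1\epsilon h$ and $s^*h-t\le2\epsilon h$. Choose $C_1\ge4\max_{\mathcal D}(g+K)/(c_2\eta_0^2)$, which does not depend on $\epsilon$ or $\eta$. Then $E_t\le-c_2\eta_0^2N_t/2$, and the claim follows again.

Consequently $\int_{|e|>\eta}(1+\|G_D\|^2)\,d\pi_t\to0$, uniformly over $\tau\le t<h$ and over $\mathcal E_h$.

*Step 2: the rule approaches the oracle.* By Step 1 and Lemma A.1(iii), the two integrals in (A.1) are within $C\eta+o(1)$ of $G_{D^*}'G_{D^*}$ and $G_{D^*}'$ in operator norm. The inverses are bounded by Lemma A.1(i). For the point mass at $D^*$, the first entry of (A.1) is $k_{h-t}'\chi_t$. As $\eta$ is arbitrary, there are constants $\eta_h\to0$ such that
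$$
|\delta_{t+1}-k_{h-t}'\chi_t|\le\eta_h|\chi_t|,\qquad\tau\le t<h .
$$
Taking $\epsilon<s-s^*$ proves the claim about the actions.

*Step 3: the regret.* By part (i), the terms of $R_h$ with $t\le t_0$ sum to $(\max\{s^*-\epsilon,0\}\Delta(D^*)+o_p(1))h$, and $|\chi_{t_0}|^2\le C\log h$.

By (A.2), $|\delta_t|\le C|\chi_{t-1}|$ at every date. Since $F$ is stable, the terms with $t_0<t\le\tau$, if there are any, sum to at most
$$
C\sum_{t=t_0}^{\tau-1}|\chi_t|^2\le C\Big(|\chi_{t_0}|^2+N_{\tau-1}+\sum_{t_0<t<\tau}|\xi_t|^2\Big)\le C\epsilon h+o(h).
$$
Here we used $N_{\tau-1}<C_1\epsilon h$, $\tau-t_0\le2\epsilon h+2$ and Lemma A.3(a).

By Step 2 and Lemma A.3(d), the terms with $t>\tau$ sum to at most $C\eta_h^2(h+R_h)$. Combining the three ranges gives $|R_h/h-s^*\Delta(D^*)|\le C\epsilon+o_p(1)$, with $C$ independent of $\epsilon$. Let $\epsilon\downarrow0$. ∎

**Proof of Proposition 4.2.** Work on the event of Lemma A.3 for any $u\ge\log h$. Put $\hat e_t=\hat D_t-D^*$ and $v=u+\log(1+N_h)$. Since $\Lambda_t(\hat D_t)\ge0$, (A.5) gives
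$$
(t+N_t)|\hat e_t|\le C(|Z_t|+\|Q_t\|)\le C\sqrt{v(u+t+N_t)} .
$$
Thus $|\hat e_t|^2\le Cv/(u+t+N_t)$ when $t+N_t\ge u$. The same bound holds when $t+N_t<u$, because $\mathcal D$ is bounded. By Lemma A.3(c), $|\hat e_t|^2\le Cv/(1+Y_t)$. Lemma A.1(iv) then gives
$$
R_h\le Cv\sum_{t=0}^{h-1}\frac{|\chi_t|^2}{1+Y_t}\le Cv\log(1+Y_h).
$$
The gains are bounded, so $N_h\le CY_h$. Lemma A.3(d) yields $R_h\le C(u+\log(1+R_h))^2$, and hence $R_h\le Cu^2$. We have shown that $\mathbb P(R_h>Cu^2)\le Ce^{-u}$ for all $u\ge\log h$, uniformly in $D^*$. Integrating this tail completes the proof. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 5.1.** Under the posterior, $r=\lambda+\kappa D$ is uncorrelated with $\lambda$, hence independent of it. Let $r_1$ and $r_2$ be its mean and standard deviation. Put $\tilde r=r_1+\sqrt{-1}\,r_2$, so that $|\tilde r|=\bar r$.

Under a real path $\mathbf i$, the mean of $x_t$ given the parameters is
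$$
\bar x_t(r)=\lambda^tx_0+\kappa^{-1}(r-\lambda)\sum_{j\le t}\lambda^{t-j}i_j .
$$
This is affine in $r$ with real coefficients, so $\mathbb E_0[\bar x_t(r)^2\mid\lambda]=|\bar x_t(\tilde r)|^2$. The Bayes path therefore minimizes, over $\mathbb R^h$,
$$J(\mathbf i)=\sum_{t=1}^h\big(\mathbb E_0|\bar x_t(\tilde r)|^2+\rho|i_t|^2\big).$$

Extend $J$ to $\mathbb C^h$ by the same formula. Its quadratic part has the matrix
$$H_{jl}=\kappa^{-2}\sum_{t=\max(j,l)}^h\mathbb E_0\big[|\tilde r-\lambda|^2\lambda^{2t-j-l}\big]+\rho\,1\{j=l\},$$
which is real and positive definite. So the Bayes path is the real part of the complex minimizer $\tilde{\mathbf i}$.

The complex path $i_t^\dagger=\kappa\tilde r^{\,t-1}x_0$ gives $\bar x_t(\tilde r)=\tilde r^{\,t}x_0$ for every $\lambda$. Let $a$ be the real part of $\tilde{\mathbf i}-\mathbf i^\dagger$, so that $a_1=i_1-\kappa x_0$. Since $H$ is real,
$$
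a'Ha\le J(\mathbf i^\dagger)-J(\tilde{\mathbf i})\le J(\mathbf i^\dagger)=x_0^2(\bar r^2+\rho\kappa^2)\sum_{j=0}^{h-1}\bar r^{2j}.
$$

On the other hand, keeping only $t=h$ in $H$,
$$
a'Ha\ge\kappa^{-2}\,\mathbb E_0\Big[\Big((\lambda-r_1)\sum_{j\le h}\lambda^{h-j}a_j\Big)^2\Big]\ge\kappa^{-2}a_1^2\,h!\,\Omega_{11}^h .
$$
The last step holds because the polynomial in $\lambda$ has degree at most $h$, with coefficient $a_1$ on $\lambda^h$. Its second moment is at least that of its projection on the monic Hermite polynomial of degree $h$, whose squared norm is $h!\,\Omega_{11}^h$. ∎

**Proof of Proposition 5.2.** Let $N(\mu_t,\Omega_t)$ be the posterior of $\theta=(\lambda,D)'$. Let $\omega_t$ be the first column of $\Omega_t$, and put $\kappa_t=-\omega_{t1}/\omega_{t2}$. With $v=(x_t,i_{t+1})'$, Gaussian updating gives
$$
\omega_{t+1}=\omega_t-\frac{\Omega_tv}{1+v'\Omega_tv}\,v'\omega_t,\qquad
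\mu_{t+1,1}=\mu_{t1}+\frac{x_{t+1}-v'\mu_t}{1+v'\Omega_tv}\,v'\omega_t. \tag{A.6}
$$
Here $v'\omega_t=\omega_{t2}(i_{t+1}-\kappa_tx_t)$. Since $\Omega_t\preceq\Omega$, the first fraction has norm at most $\|\Omega\|^{1/2}$.

Under the true $\theta^*$, the ratio $\pi_0(\theta^*)/\pi_t(\theta^*)$ is the marginal likelihood divided by the true likelihood. It is thus a nonnegative martingale with mean one. Fix $\eta>0$. With probability at least $1-\eta-o(1)$, it never exceeds $1/\eta$ and $\max_{t\le h}|\xi_t|\le h$. We work on this event, where
$$
(\theta^*-\mu_t)'\Omega_t^{-1}(\theta^*-\mu_t)\le C-\log\det\Omega_t. \tag{A.7}
$$

Call date $t$ *good* if $|\omega_t-\omega_0|\le\frac12\min\{\Omega_{11},|\Omega_{12}|\}$ and $|\mu_{t1}-\mu_{01}|\le1$. At a good date, $\omega_{t1}$ and $|\kappa_t|$ are bounded above and away from zero.

Put $q_t=\operatorname{Var}_t(D\mid\lambda)\le\Omega_{22}$ and $m_t=\mathbb E_t[D\mid\lambda=\lambda^*]$. The left side of (A.7) is at least $(D^*-m_t)^2/q_t$, and $\det\Omega_t=\omega_{t1}q_t$. At a good date, therefore,
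$$(D^*-m_t)^2\le q_t(C-\log q_t)\le C .$$
It follows that $\mu_{t2}=m_t+(\lambda^*-\mu_{t1})/\kappa_t$ is bounded, and so is $\mathbb E_t(\lambda+\kappa_tD)^2$. Proposition 5.1 then gives, at every good date,
$$
|i_{t+1}-\kappa_tx_t|\le\frac{C^{h-t}}{\sqrt{(h-t)!}}\,|x_t|. \tag{A.8}
$$

Suppose all dates up to some $t\le sh$ are good. The gains are bounded by (A.8), so $|x_j|+|i_j|\le C^h$ for $1\le j\le t+1$. Each increment in (A.6) up to date $t+1$ is then at most
$$\varepsilon_h=C^h\big/\sqrt{\lfloor(1-s)h\rfloor!},$$
which tends to zero faster than any exponential. For large $h$, date $t+1$ is therefore good as well.

By induction, $|\omega_t-\omega_0|$ and $|\mu_{t1}-\mu_{01}|$ are at most $h\varepsilon_h$ for all $t\le sh$, and $|i_t-\kappa x_{t-1}|\le C^h\varepsilon_h$. As $\eta$ is arbitrary, the first claim follows.

On the same event, $|x_t-x_t^\dagger|\le C^h\varepsilon_h$ for $t\le sh$, where $x_t^\dagger=r^*x_{t-1}^\dagger+\xi_t$ and $x_0^\dagger=x_0$. If $|r^*|>1$, then $(r^*)^{-t}x_t^\dagger$ converges to a nondegenerate normal variable. Taking $s>1-\epsilon/2$ gives $x_{\lfloor sh\rfloor}^2>|r^*|^{(2-\epsilon)h}$ with probability tending to one. ∎
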